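# The Number of Lifting Ratios in a Facet of the Mixed 0-1 Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a facet of the mixed 0-1 knapsack polytope, the ratio of a continuous variable is its coefficient in the facet divided by its coefficient in the knapsack constraint. Aggregation into one variable and superlinear lifting produce at most one positive ratio. Richard, de Farias and Nemhauser exhibited a facet with two. We show that, with $m$ 0-1 variables and any number of continuous variables, a facet has $O(2^{m/2})$ distinct positive ratios and can have $2^{\Omega(m/2^{\log^* m})}$ of them. When at most $\kappa$ of the 0-1 variables can equal 1 simultaneously, for a fixed $\kappa\ge3$, the maximum is $\Theta(m^{\lceil\kappa/2\rceil})$. Both lower bounds are attained by sequentially lifting a facet of a 0-1 knapsack polytope. We also show that lifting one continuous variable is NP-hard, even in a superlinear facet.

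## 1 Introduction

Cuts derived from a single knapsack row are a standard part of branch-and-cut, and the rows of a mixed integer program usually contain continuous variables. Marchand and Wolsey [14] work with one nonnegative continuous variable, into which all the others are merged. Richard, de Farias and Nemhauser [15] keep the continuous variables separate, with their bounds, and lift them one at a time by a pseudo-polynomial algorithm. For the inequalities that they call superlinear, the nonzero lifting coefficients are a common multiple of the knapsack coefficients [15,16]. They also give a facet in which two different multiples occur. In this paper we ask how many can occur.

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, and let $PS$ be the convex hull of

$$S=\{(x,y)\in\{0,1\}^m\times[0,1]^n \mid ax+by\le d\}.$$

We use the standing assumptions of [15].

**Assumption 1.** $m,n\ge1$, the data are integers, and all $a_j$ and $b_j$ lie in $(0,d]$.

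We write facets, and the inequalities that define them, as

$$\alpha x+\beta y\le\delta. \tag{1}$$

**Proposition 1** ([15, Propositions 1 and 3]). *$PS$ is full-dimensional. Every facet other than a nonnegativity constraint has $\alpha\ge0$ and $\beta\ge0$.* □

The *ratios* of (1) are the distinct positive values of $\beta_j/b_j$. A facet with at most one ratio has the *ratio property* of [15]. Let $R(m)$ be the largest number of ratios in a facet, over all polytopes $PS$ with at most $m$ 0-1 variables and with $n$ unrestricted. Let $R(m,\kappa)$ be the same maximum over those polytopes for which $\sum_j x_j\le\kappa$ on $S$.

Our examples are produced by the lifting scheme of [15]. Fix $y$ at 1, and let $d^*=d-\sum_j b_j$ and $P^*=conv\{x\in\{0,1\}^m\mid ax\le d^*\}$. Suppose that $P^*$ is full-dimensional and that $\alpha x\le\delta^*$ is one of its facets. For $q=1,\dots,n$, the *lifting coefficient* $\beta_q$ is the smallest number for which

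$$\alpha x-\delta^*\le\sum_{i=1}^q\beta_i(1-y_i) \tag{2}$$

holds at all points of $S$ with $y_{q+1}=\dots=y_n=1$. We call a facet of $PS$ obtained in this way a *lifted 0-1 facet*.

In Sect. 2 we review related work. In Sect. 3 we prove upper bounds on $R(m)$ and $R(m,\kappa)$ (Theorem 1). In Sect. 4 we construct lifted 0-1 facets in which no two continuous variables have the same ratio. They show that

$$R(m,\kappa)=\Theta(m^{\lceil\kappa/2\rceil})\quad\text{for every fixed }\kappa\ge3$$

(Theorem 2) and that, for a constant $c>0$ and all large $m$,

$$2^{\,cm/2^{\log^*m}}\le R(m)\le2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-2$$

(Theorems 1 and 3). Here $\log^*$ is the iterated base-2 logarithm. In Sect. 5 we show that the lifting algorithm cannot be made polynomial unless P = NP, even for superlinear facets (Theorem 4). In Sect. 6 we discuss the remaining gap for $R(m)$.

## 2 Related Polyhedra

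Suppose that we divide the continuous variables into groups and replace each group $G$ by the single variable $\sum_{j\in G}b_jy_j$. An inequality derived from the resulting relaxation has at most as many ratios as there are groups. The number of ratios of a facet is therefore a lower bound on the number of continuous variables that such an aggregation must retain to find it.

This number has been studied for the continuous knapsack set, in which the 0-1 variables are replaced by $m$ unbounded nonnegative integer variables. The case $m=1$ goes back to Magnanti, Mirchandani and Vachani [13]. Dash, Günlük and Wolsey [6] prove an upper bound of $2^m-m$, show that one ratio suffices when $m=2$, and give an example with different ratios when $m=3$. Wolsey and Yaman [17] show that relaxations with one continuous variable suffice when the integer variables have divisible coefficients. For $PS$, Example 2 of [15] has eight 0-1 variables and two ratios. We are not aware of a published family of facets with an unbounded number of ratios.

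Our upper bound combines the splitting of the variables into two halves, as in Horowitz and Sahni [9], with the classical Monge exchange argument [3].

Our lower bounds place 0-1 vectors on a parabola, a familiar device for building polytopes with large planar projections. Kortenkamp et al. [11] obtain 0-1 polytopes whose projections have exponentially many vertices, but these polytopes are not given by a knapsack constraint. Carstensen [4] obtains $2^{\Omega(\sqrt m)}$ breakpoints for parametric 0-1 programs. We describe the parabola by linear equations, using two standard ways to multiply integers: interpolation and modular arithmetic [10, Sect. 4.3]. The iterated logarithm arises from a recursion, as it does in Fürer's algorithm [7]. We must also make sure that the inequality we obtain is a facet, since a valid inequality with many ratios could be a sum of facets with few.

## 3 An Upper Bound on the Number of Ratios

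Given a partition $(I,J)$ of $M$, we regard $x\in\{0,1\}^m$ as the edge joining $x_I$ to $x_J$ in the complete bipartite graph with sides $\{0,1\}^I$ and $\{0,1\}^J$. We write $(r)^+=\max\{r,0\}$.

**Lemma 1.** *If (1) is a facet of $PS$ with $k\ge2$ ratios, then there are $k+1$ distinct vectors $x\in\{0,1\}^m$ with $ax\le d$ that form a forest for every partition $(I,J)$.*

*Proof.* By Proposition 1, $\beta\ge0$. Let $\theta_1<\dots<\theta_k$ be the ratios and let $\theta_0=0$. For $i=0,\dots,k$, define

$$z_i=\sum_{j:\ \beta_j/b_j\le\theta_i}b_j,\qquad Y_i(y)=\sum_{j:\ \beta_j/b_j>\theta_i}b_j(1-y_j).$$

Let $z(x)=ax+\sum_jb_j-d$, let $w(x)=\alpha x+\sum_j\beta_j-\delta$, and let $g_i(x)=(z(x)-z_i)^+$. The knapsack constraint reads $\sum_jb_j(1-y_j)\ge z(x)$, and (1) reads

$$w(x)\le\sum_{i=0}^{k-1}(\theta_{i+1}-\theta_i)Y_i(y).$$

Every $(x,y)\in S$ satisfies $Y_i(y)\ge g_i(x)$ for all $i$. Note that $g_k(x)=0$ if and only if $ax\le d$. For such an $x$, start from $y=1$ and lower the $y_j$ in nondecreasing order of $\beta_j/b_j$ until the knapsack constraint holds. This gives $Y_i(y)=g_i(x)$ for all $i$. Hence

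$$w(x)\le\sum_{i=0}^{k-1}(\theta_{i+1}-\theta_i)g_i(x)\quad\text{whenever }g_k(x)=0. \tag{3}$$

If $(x,y)\in S$ satisfies (1) at equality, then (3) holds at equality and $Y_i(y)=g_i(x)$ for all $i$. We call such an $x$ *tight*.

We claim that the vectors $G(x)=(1,g_0(x),\dots,g_{k-1}(x))$, for $x$ tight, span $\mathbb R^{k+1}$. Otherwise a nontrivial linear combination of $1,Y_0,\dots,Y_{k-1}$ vanishes on the facet. These functions are linearly independent, because the supports of $Y_0,\dots,Y_{k-1}$ are nonempty and strictly nested. The facet then has an equation that involves only $y$, and so $\alpha=0$. In this case (1) is implied by $by\le d$ and the bounds on $y$. Being a facet, it is a multiple of one of these inequalities, which contradicts $k\ge2$.

Choose $k+1$ tight vectors whose images under $G$ are linearly independent. Suppose that they contain a cycle for some $(I,J)$. The cycle splits into two perfect matchings $F_1$ and $F_2$ of its vertex set. Let $F^*$ be the perfect matching of the same vertices that pairs the left vertices, in nondecreasing order of $a_Ix_I$, with the right vertices, in nonincreasing order of $a_Jx_J$. Every convex function $\psi$ satisfies

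$$\psi(p+q')+\psi(p'+q)\le\psi(p+q)+\psi(p'+q')\quad\text{for }p\le p',\ q\le q'.$$

Repeated exchanges therefore give

$$\sum_{x\in F^*}g_i(x)\le\sum_{x\in F_1}g_i(x)\quad\text{for }i=0,\dots,k. \tag{4}$$

The case $i=k$ shows that (3) applies to every $x\in F^*$. Since $w$ is affine, it has the same sum over $F^*$ as over $F_1$. Since (3) is an equality on $F_1$, each inequality in (4) must be an equality. The same is true for $F_2$. Thus $\sum_{F_1}G(x)=\sum_{F_2}G(x)$, which contradicts linear independence. □

**Theorem 1.** *For $m,\kappa\ge1$,*

$$R(m)\le2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-2\qquad\text{and}\qquad R(m,\kappa)\le(\kappa+1)\sum_{i=0}^{\lceil\kappa/2\rceil}\binom mi.$$

*Proof.* Both bounds are at least 1 and nondecreasing in $m$. It suffices to consider a facet with $m$ 0-1 variables and $k\ge2$ ratios. Take the $k+1$ vectors of Lemma 1. When $|I|=\lfloor m/2\rfloor$, they form a forest on $2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}$ vertices. This proves the first bound.

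For the second, let $\ell=\lceil\kappa/2\rceil$ and choose $I$ uniformly at random. A vector with $r\le\kappa$ ones has exactly $\lfloor r/2\rfloor$ of them in $I$ with probability at least $1/(r+1)$. So, for some $I$, at least $(k+1)/(\kappa+1)$ of our vectors have at most $\ell$ ones on each side. Their endpoints are subsets of $M$ with at most $\ell$ elements, and only the empty set can occur on both sides. A forest on these vertices has at most $\sum_{i\le\ell}\binom mi$ edges. □

## 4 Lifted Facets with Many Ratios

### 4.1 A General Construction

We first reduce the construction of facets to that of certain systems of equations.

**Definition 1.** *Let $X\subseteq\{0,1\}^m$ be the set of 0-1 solutions of a system of linear equations with integer coefficients, one of which is $\sum_jx_j=\kappa$ with $\kappa\ge2$. Let $t$ and $s$ be affine functions with integer coefficients, and let*

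$$X_+=\{x\in X\mid s(x)>0\},\qquad X_0=\{x\in X\mid s(x)\le0,\ t(x)=0\}.$$

*We call $(X,t,s)$ a parabolic system if*

1. *$X_+$ and $X_0$ are nonempty, and $t\le0$ on $X\setminus X_+$;*
2. *for some integer $D$, we have $0<t\le D$ and $s=2Dt-t^2$ on $X_+$;*
3. *every affine function that vanishes on $X_0$ coincides on $X_+$ with a multiple of $t$.*

**Lemma 2.** *Let $(X,t,s)$ be a parabolic system in $m$ variables, and suppose that $t$ takes $n$ values on $X_+$. Then some polytope $PS$ with $m$ 0-1 variables and $n$ continuous variables has a lifted 0-1 facet with $n$ ratios. Moreover, $\sum_jx_j\le\kappa$ on $S$.*

*Proof.* Write the equations as $e_1(x)=\dots=e_r(x)=0$, with $e_r(x)=\sum_jx_j-\kappa$. We aggregate them in the usual way [2]. For a large integer $U$, let

$$z(x)=s(x)+\sum_{i=1}^rU^ie_i(x),\qquad h(x)=t(x)+\sum_{i=1}^rU^ie_i(x).$$

On $X$ we have $z=s$ and $h=t$. We choose $U$ so large that every variable has a positive coefficient in $z$ and that, at every 0-1 point outside $X$, we have $|z|>D^2$ and both $z$ and $h$ have the sign of the last nonzero $e_i$.

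Write $z(x)=ax-d^*$, and let $P^*=conv\{x\in\{0,1\}^m\mid z(x)\le0\}$. Since $\kappa\ge2$, this polytope contains 0 and the unit vectors. It is therefore full-dimensional, and $0<a_j\le d^*$ for all $j$.

By Condition 1, $h\le0$ is valid for $P^*$, and it holds at equality on the nonempty set $X_0\subseteq P^*$. By Farkas' lemma, $h$ is a positive combination of affine functions $f$ for which $f\le0$ is a facet of $P^*$. Each of them vanishes on $X_0$. Since $h>0$ on $X_+$, one of them is positive at some point of $X_+$. By Condition 3, it is a positive multiple of $t$ on $X_+$. After scaling, we have a facet $\alpha x\le\delta^*$ of $P^*$ with

$$\alpha x-\delta^*=t(x)\quad\text{for }x\in X_+.$$

Let $t_1<\dots<t_n$ be the values of $t$ on $X_+$, let $t_0=0$, and let $\varphi(t)=2Dt-t^2$. Define

$$b_q=\varphi(t_q)-\varphi(t_{q-1}),\qquad\beta_q=t_q-t_{q-1},\qquad d=d^*+\sum_qb_q.$$

The $b_q$ are positive integers, so Assumption 1 holds. The ratios $\beta_q/b_q=1/(2D-t_q-t_{q-1})$ are strictly increasing. Every point of $S$ has $z(x)\le\varphi(t_n)\le D^2$, and hence $\sum_jx_j\le\kappa$.

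It remains to show that the $\beta_q$ are the lifting coefficients. Let $(x,y)\in S$ with $y_{q+1}=\dots=y_n=1$, so that $z(x)\le\sum_{i\le q}b_i(1-y_i)$. If $z(x)\le0$, then $x\in P^*$ and (2) holds. Otherwise $x\in X_+$, with $t(x)=t_p$ and $z(x)=b_1+\dots+b_p$ for some $p\le q$. Because the ratios increase, the right-hand side of (2) is then at least $\beta_1+\dots+\beta_p=t_p$. Thus (2) is valid.

Now take $x\in X_+$ with $t(x)=t_q$, together with $y_1=\dots=y_q=0$ and $y_{q+1}=\dots=y_n=1$. This point of $S$ satisfies (2) at equality, so $\beta_q$ cannot be decreased. These $n$ points, together with $m$ affinely independent points of the facet of $P^*$ extended by $y=1$, are affinely independent. Hence the lifted inequality is a facet of $PS$. □

### 4.2 Knapsacks of Bounded Cardinality

A polynomial of degree less than $\ell$ has $\ell$ free coefficients, and its square is determined by $2\ell-1$ values. We use one item of the knapsack for each of these values.

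**Example 1.** Every polynomial $p$ of degree at most 2 satisfies $p(4)=p(1)-3p(2)+3p(3)$. If $p$ is linear, the formula applies to both $p$ and $p^2$. For $p(\zeta)=1+2\zeta$, the values are $3,5,7$, and we obtain $3-15+21=9$ and $9-75+147=81$. So if 0-1 variables select the three values, then both $p(4)$ and $p(4)^2$ are linear in these variables. □

**Theorem 2.** *For every fixed $\kappa\ge3$, $R(m,\kappa)=\Theta(m^{\lceil\kappa/2\rceil})$. The lower bound is attained by lifted 0-1 facets in which all continuous variables have different positive ratios.*

*Proof.* The upper bound is in Theorem 1. For the lower bound we may assume that $\kappa=2\ell-1$ with $\ell\ge2$, since the same examples serve for $\kappa=2\ell$.

Let $K>\kappa$ be an integer and let $W=K\kappa^\ell$. We introduce a variable $x_{ijv}$ for all $i,j\in\{1,\dots,\kappa\}$ and all integers $v\in[-W,W]$. Setting it to 1 means that the value $v$ is placed in cell $(i,j)$ of a square array. Let

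$$n_{ij}=\sum_vx_{ijv},\qquad V_i=\sum_{j,v}v\,x_{ijv}.$$

The set $X$ is defined by the following linear equations.

- (a) $n_{i2}=\dots=n_{i\kappa}$ for each $i$. We call this number $\mu_i$.
- (b) $n_{i1}-n_{i2}$ is the same for all $i$. We call this number $\mu_0$.
- (c) $\sum_{i,j}n_{ij}=\kappa$.
- (d) The $\ell$-th differences of $V_1,\dots,V_\kappa$ vanish. Equivalently, $V_i=p(i)$ for a polynomial $p$ of degree less than $\ell$.

By (a)–(c), $\mu_0+\mu_1+\dots+\mu_\kappa=1$. If $\mu_0<0$, then $\mu_i\ge-\mu_0$ for all $i\ge1$, and this sum is at least $\kappa-1\ge2$. Hence exactly one of $\mu_0,\dots,\mu_\kappa$ is 1 and the others are 0.

When $\mu_0=1$, we have a *column solution*. It places $p(i)$ in cell $(i,1)$ for each $i$, and nothing elsewhere.

When $\mu_i=1$ for some $i\ge1$, we have a *row solution*. It places one value in each cell of row $i$, and nothing elsewhere. In this case $p$ has at least $\kappa-1\ge\ell$ roots, so $p=0$. The row solutions are therefore exactly the fillings of one row whose values sum to 0.

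By Lagrange interpolation, there are numbers $\lambda_i$ such that $r(K)=\sum_{i=1}^\kappa\lambda_ir(i)$ for every polynomial $r$ of degree less than $\kappa$. They are integers, because such a polynomial is integer at all integers as soon as it is integer at $1,\dots,\kappa$. Define

$$t=\sum_i\lambda_iV_i,\qquad u=\sum_{i,v}\lambda_iv^2x_{i1v},\qquad s=2Dt-u-C\sum_in_{i2},$$

where $D$ and $C$ are integers with $D>\max_X|t|$ and $C>\max_X|u|$.

On a row solution, $t=0$ and $s<0$. On a column solution, $t=p(K)$ and $u=p(K)^2$, because $p^2$ has degree at most $2\ell-2<\kappa$. Thus $X_+$ consists of the column solutions with $p(K)>0$. The set $X_0$ consists of the row solutions and the column solutions with $p(K)=0$.

Every polynomial of degree less than $\ell$ with coefficients in $\{0,\dots,K-1\}$ has $|p(i)|\le W$ for $i=1,\dots,\kappa$, and so gives a column solution. Hence $t$ takes at least $K^\ell-1$ values on $X_+$. Conditions 1 and 2 follow.

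For Condition 3, let $f=f_0+\sum f_{ij}(v)x_{ijv}$ vanish on $X_0$. For $-W\le v<W$, compare the fillings

$$(v,0,-v,0,\dots,0)\quad\text{and}\quad(v+1,-1,-v,0,\dots,0)$$

of row $i$. They give $f_{i1}(v+1)-f_{i1}(v)=f_{i2}(0)-f_{i2}(-1)$, so $f_{i1}$ is affine in $v$. On column solutions, $f$ is therefore an affine function of $p$.

The zero polynomial and the polynomials $(\zeta-K)\zeta^j$, for $j=0,\dots,\ell-2$, have values in $[-W,W]$ at $1,\dots,\kappa$. They give points of $X_0$, and they span the kernel of $p\mapsto p(K)$. Hence $f$ is a multiple of $p(K)=t$ on column solutions.

The system has $\kappa^2(2K\kappa^\ell+1)$ variables. We choose the largest $K$ for which this number is at most $m$ and apply Lemma 2. The resulting facet has at least $K^\ell-1=\Omega(m^\ell)$ ratios. □

### 4.3 Knapsacks of Unbounded Cardinality

Without a bound on the cardinality, it is more economical to write numbers in binary. A *$k$-squarer* is a system of linear equations with integer coefficients in 0-1 variables, with two disjoint blocks of $k$ and $2k$ variables that are read as binary numbers $\tau$ and $\omega$. We require that the pairs $(\tau,\omega)$ occurring in solutions be exactly the pairs $(\tau,\tau^2)$ with $0\le\tau<2^k$. Let $\sigma(k)$ be the least number of variables in a $k$-squarer. It is finite, since we may use one selector variable for each value of $\tau$.

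**Lemma 3.** $\sigma(k)=O(k\,2^{\log^*k})$.

*Proof.* Let $k$ be large, let $j=\lceil\log_2k\rceil+4$, and let $r=\lceil2k/(j-1)\rceil$. Since $2^{j-1}\ge8k$, the prime number theorem gives at least $r$ primes between $2^{j-1}$ and $2^j$. Choose $r$ of them. Their product exceeds $2^{2k}$.

For each chosen prime $p$, take a separate $j$-squarer with numbers $\tau_p$ and $\omega_p$, and require

$$\tau\equiv\tau_p,\qquad\omega\equiv\omega_p\pmod p.$$

Then $\omega\equiv\tau^2$ modulo every chosen prime. Since both numbers lie in $[0,2^{2k})$, we get $\omega=\tau^2$. Conversely, every pair $(\tau,\tau^2)$ occurs, by taking $\tau_p=\tau\bmod p$.

To express a congruence as an equation, reduce the powers of 2 on both sides modulo $p$. The difference of the two sides becomes a linear form of absolute value at most $2kp$. We set it equal to $p(e-e')$, where $e$ and $e'$ are new $j$-bit numbers. This shows that

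$$\sigma(k)\le3k+r(4j+\sigma(j)).$$

For large $k$, we have $rj\le2k(1+2/j)$. With $\rho(k)=\sigma(k)/k+11$, it follows that

$$\rho(k)\le14+2(1+2/j)(\rho(j)-7)\le2(1+2/j)\rho(j).$$

The map $k\mapsto j$ sends every $k\le2\cdot2^v$ to at most $2v$, for integers $v\ge5$. It therefore reaches a bounded value in $\log^*k+O(1)$ steps. It also at least halves every large argument, so the product of the factors $1+2/j$ is bounded. Hence $\rho(k)=O(2^{\log^*k})$. □

**Lemma 4.** *For every $k\ge1$, there is a parabolic system in $O(\sigma(k))$ variables in which $t$ takes $2^k-1$ values on $X_+$.*

*Proof.* Let $\xi$ be the variables of a smallest $k$-squarer. Add a 0-1 variable $\mu$ and two registers $A$ and $B$ of $3k$ bits each. The value of a register is

$$val(A)=\sum_{i=0}^{k-1}2^i(A_{i1}-A_{i2}-A_{i3}).$$

We require that $\tau=val(A)+val(B)$, that every bit of $A$ be at most $1-\mu$, and that every bit of $B$ be at most $\mu$.

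We turn each inequality into an equation with a 0-1 slack variable. We then add the complement of every variable, so that all solutions have the same number $\kappa\ge2$ of ones, and we include this equation. There are $O(\sigma(k))$ variables, since $\sigma(k)\ge3k$. On the solution set, the slacks and complements are affine functions of $(\xi,\mu,A,B)$, so we omit them from the notation.

Let $D=2^k$, $t=val(A)$ and $s=2D\tau-\omega-D^2\mu$. If $\mu=1$, then $t=0$ and $s=-(D-\tau)^2<0$. If $\mu=0$, then $t=\tau$ and $s=2Dt-t^2$. Thus $X_+$ consists of the solutions with $\mu=0$ and $\tau>0$, and $X_0=X\setminus X_+$. Conditions 1 and 2 hold, and $t$ takes the values $1,\dots,2^k-1$ on $X_+$.

For Condition 3, let $f=f_1(\xi)+\gamma\mu+f_2(A)+f_3(B)$ vanish on $X_0$, where $f_1$ is affine and $f_2,f_3$ are linear. Let $\xi^0$ be a solution of the squarer with $\tau=0$. The points $(\xi^0,0,0,0)$ and $(\xi^0,1,0,0)$ give $f_1(\xi^0)=\gamma=0$.

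The points $(\xi^0,0,A,0)$ give $f_2(A)=0$ whenever $val(A)=0$. Applying this to the registers with supports

$$\{A_{i1},A_{i2}\},\qquad\{A_{i1},A_{i3}\},\qquad\{A_{i+1,1},A_{i2},A_{i3}\}$$

shows that $f_2=\lambda\,val$ for some $\lambda$. In the same way, the points $(\xi^0,1,0,B)$ show that $f_3=\lambda'\,val$ for some $\lambda'$.

Finally, every solution $\xi$ of the squarer extends to a point $(\xi,1,0,B)\in X_0$ with $val(B)=\tau$. Hence $f_1(\xi)=-\lambda'\tau$, and $f=(\lambda-\lambda')t$ on $X_+$. □

**Theorem 3.** *For every $k\ge1$, some polytope $PS$ with $O(k\,2^{\log^*k})$ 0-1 variables and $2^k-1$ continuous variables has a lifted 0-1 facet with $2^k-1$ ratios. Consequently, $R(m)\ge2^{\,cm/2^{\log^*m}}$ for a constant $c>0$ and all large $m$.*

*Proof.* The first statement follows from Lemmas 2, 3 and 4. For the second, take $k=\lfloor c'm/2^{\log^*m}\rfloor$ with a sufficiently small constant $c'>0$, and note that $\log^*k\le\log^*m$. □

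## 5 The Complexity of Superlinear Lifting

For a facet $\alpha x\le\delta^*$ of $P^*$, the algorithm of [15] uses the function

$$\Lambda(w)=\min\{ax-d^*\mid\alpha x=\delta^*+w,\ x\in\{0,1\}^m\},$$

defined for the attainable values $w>0$. Let $w^*$ be its largest minimizer. The facet is *superlinear* if $w^*\Lambda(w)\ge w\Lambda(w^*)$ for all attainable $w\ge w^*$.

If $\alpha$ is integer with largest entry $\Delta$, then dynamic programming computes $\Lambda$ in $O(m^2\Delta)$ arithmetic operations. Superlinearity leaves only one ratio to determine, but it does not remove the dependence on $\Delta$. For hardness results on the lifting of 0-1 variables, see Hartvigsen and Zemel [8] and Chen and Dai [5].

We use a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under the Strong Exponential Time Hypothesis (SETH), for every $\epsilon>0$ there is $\eta>0$ such that Subset Sum with $r$ numbers and target $T$ cannot be solved in time $O(T^{1-\epsilon}2^{\eta r})$.

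**Theorem 4.** *Let $n=1$. Consider the problem of computing the lifting coefficient $\beta_1$ for a given inequality with integer coefficients that is promised to be a superlinear facet of $P^*$.*

1. *For every fixed positive integer $c$, it is NP-hard to find a number in $[\beta_1,\,2^{m^c}\beta_1]$.*
2. *Under SETH, for no $\epsilon>0$ can $\beta_1$ be computed in time $\Delta^{1-\epsilon}$ times a polynomial in the input length.*

*Proof.* Take a Subset Sum instance with positive integers $c_1,\dots,c_r<T$, where $T\ge2$. Let $2^k\le T-1<2^{k+1}$. The vector $\alpha$ consists of $c_1,\dots,c_r$ and three copies of $1,2,\dots,2^k$. We call the items in these copies *auxiliary*. Let $\delta^*=T-1$.

Given an integer $H\ge1$, let $b_1=3(k+1)H+1$ and $L=2b_1$. Set $a_j=L\alpha_j$ for the original items and $a_j=L\alpha_j+H$ for the auxiliary ones. Let $d^*=LT-1$ and $d=d^*+b_1$. For 0-1 vectors, $ax\le d^*$ is equivalent to $\alpha x\le T-1$. In particular, $P^*$ is full-dimensional.

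To see that $\alpha x\le T-1$ is a facet, suppose that $\gamma x$ is constant on its tight points. Any set of items outside the third copy, with total $\alpha$-value at most $T-1$, can be completed to a tight point using the third copy. The completion depends only on the total. So two such sets with equal totals have equal $\gamma$-values. We apply this to

- the items $2^i$ of the first two copies;
- these two items together and the item $2^{i+1}$ of the first copy, for $i<k$;
- the item $c_j$ and its binary expansion in the first copy.

It follows that $\gamma$ is proportional to $\alpha$ outside the third copy. Exchanging the second and third copies extends this to all items.

Let $\nu(w)$ be the least number of auxiliary items in a 0-1 solution of $\alpha x=T-1+w$. The value $w=1$ is attainable, and

$$\Lambda(w)=L(w-1)+1+H\nu(w).$$

Thus $\Lambda(1)\le b_1$, while $\Lambda(w)>wb_1$ for $w\ge2$. The facet is therefore superlinear with $w^*=1$. Only points with $w=1$ can violate it when $y_1$ is lowered, so $\beta_1=b_1/\Lambda(1)$.

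If the Subset Sum instance has a solution, then $\beta_1=b_1$. Otherwise $\beta_1\le b_1/(H+1)$. Since $m=r+3(k+1)$ does not depend on $H$, the choice $H=2^{m^c}$ proves the first statement.

For the second, take $H=1$ and assume, without loss of generality, that $\epsilon<1$. Since $\Delta<T$, such an algorithm would solve Subset Sum in time $T^{1-\epsilon/2}r^{O(1)}$, contrary to [1]. □

## 6 Concluding Remarks and Further Research

We showed that lifted 0-1 facets can be very far from having the ratio property. A knapsack that holds only three items at a time can already have a facet with $\Omega(m^2)$ ratios. In general, a facet with $n$ ratios needs at least $2\log_2n-3$ 0-1 variables by Theorem 1. By Theorem 3, $O(2^{\log^*n}\log n)$ of them suffice for at least $n$ ratios. The facets of Sect. 4 are lost as soon as two continuous variables are merged.

We have not determined whether $R(m)=2^{\Omega(m)}$. A negative answer would imply a circuit lower bound. A NAND gate with inputs $x_1,x_2$ and output $x_3$ is described by the 0-1 equation $x_1+x_2+2x_3=2+x_4$. Boolean circuits of size $O(k)$ for $k$-bit multiplication would therefore give $\sigma(k)=O(k)$, and then $R(m)=2^{\Omega(m)}$ by Lemmas 2 and 4. To our knowledge, such circuits have not been ruled out; see [12] for background. A positive answer would follow from any $k$-squarer with $O(k)$ variables, however large its coefficients.
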